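# When can a performance gap be explained variable by variable? A characterization for discrete features and arbitrary risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley attributions are used to explain why a classifier performs differently in two domains. Existing confidence intervals for them assume that high-dimensional risks and density ratios can be estimated quickly. We determine when such assumptions can be dropped. We study unnormalized Shapley attributions of the covariate shift and the outcome shift, for $m$ discrete features, a bounded density ratio and an observed binned source risk. The risks are arbitrary, and the feature law is unknown. Let $\lambda$ bound the top eigenvalue of the source correlation matrix of the features, conditional on the baseline variables and any subset of the features. For bounded numbers of categories and bins, a polynomial-time estimator recovers all attributions from $n$ observations with error $O((\log m/\log n)^{1/\lambda})$. This rate is minimax optimal for every integer $\lambda$ when $m\le n\le \exp(m^{1/4})$. The condition is also necessary: for families of feature laws that contain a fair coin and are closed under conditioning and independent products, polynomially many observations suffice at every fixed accuracy if and only if $\lambda$ is bounded. In contrast, the aggregate split into covariate and outcome shift needs exponentially many observations, even with independent source features.

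## 1 Introduction

When a classifier loses accuracy in a new domain, its developers want to know which variables are responsible. Feng et al. (2024) answer at two levels. An *aggregate* decomposition separates shifts in the features from shifts in the outcome. A *detailed* decomposition then assigns a Shapley value to each variable. Their aim is to do this with valid uncertainty quantification, and without a causal graph or a parametric model.

Consider their insurance example, which has 31 covariates and 6,000 target observations. The theory behind their intervals asks for outcome regressions on subsets of the covariates, including the full set, that converge faster than $n^{-1/4}$. In high dimension this is a strong structural assumption. An arbitrary risk function of $m$ binary codes cannot be learned from fewer than exponentially many observations. So it is unclear whether a nonparametric explanation is possible at all.

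This work shows that it can be, and identifies exactly when. We take the features to be discrete, assume overlap, and assume that the binned source risk is observed. We assume nothing about either risk function. The answer depends on one number, the *conditional correlation* $\lambda$ of the source features.

1. **Sufficiency.** All unnormalized attributions can be estimated to accuracy $\varepsilon$ with $m^{O(\varepsilon^{-\lambda})}$ observations, in time polynomial in the sample size (Theorem 4.2).
2. **Sharpness.** For integer $\lambda$, the exponent $\varepsilon^{-\lambda}$ cannot be improved (Theorem 4.3).
3. **Necessity.** Suppose a family of feature laws contains a fair coin and is closed under conditioning and products. If $\lambda$ is unbounded on it, no polynomial sample size reaches accuracy $10^{-3}$ (Theorem 4.4).

The aggregate terms, on the other hand, need at least of order $2^{m/2}$ observations even when $\lambda=1$ (Proposition 4.1). Without a model for the risks, the detailed level of the hierarchy is therefore the easier one.

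## 2 Prior work

**Attributing performance changes.** Cai et al. (2023) estimate aggregate decompositions. Zhang et al. (2023) attribute a gap to the mechanisms of a known causal graph. Wu et al. (2021) use Shapley values of partial covariate shifts. Feng et al. (2024) introduce partial outcome shifts that condition on the source risk, and Singh et al. (2025) turn them into subgroup tests. Where these works give inference, it rests on convergence rates for nuisance functions. Our aggregate lower bound is an instance of the argument of Robins and Ritov (1997).

**Estimating Shapley importance.** Williamson and Feng (2020) give inference under nuisance rate conditions. Bénard et al. (2022) prove consistency of a random forest estimator. A recent preprint (arXiv:2612.43029) relates importance error to prediction error over learnable classes. In our setting the risks cannot be learned. For independent features, Owen (2014) showed that an interaction of order $k$ enters a Shapley value with weight $1/k$. This suggests that high-order terms can be ignored, but the formula does not extend to dependent features.

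**Low-degree approximation under dependence.** Bounded conditional correlation is known in the sampling literature as spectral independence (Anari et al., 2020). Chandrasekaran et al. (2026) prove that functions orthogonal to low-degree polynomials decay exponentially under random erasure of coordinates. They assume a Poincaré inequality for all functions under every conditioning, and they trace the mechanism to Klartag and Putterman (2023). Our Lemma B.1 is a version of their result, and the idea behind it belongs to these authors. We prove it under the weaker hypothesis that the characterization needs. That hypothesis involves only additive functions, and it allows duplicated features, for which the Poincaré inequality fails.

In summary, the contribution here is a necessary and sufficient condition for estimating detailed decompositions with arbitrary risks, together with the sharp exponent at integer $\lambda$ and an efficient estimator.

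## 3 The hierarchical explanation framework

We observe $n$ independent copies of $(D,W,Z,Y)$, with pooled law $P$. The domain $D\in\{0,1\}$ is a fair coin, and $p_0,p_1$ are the source and target laws. The baseline variable $W$ takes values in a finite set $\mathcal W$. The features $Z=(Z_1,\dots,Z_m)$ take values in a finite alphabet $\mathcal A$, and $Y$ is binary.

A fixed classifier $f$ has loss $\ell=\mathbf 1\{f(W,Z)\ne Y\}$. The source risk is $q=p_0(Y=1\mid W,Z)$. Let $Q$ be a function of $(W,Z)$ with at most $B$ values. In Feng et al. (2024), $Q$ is $q$ rounded to a multiple of $1/20$. Put $M=\max\{2,m,|\mathcal A|,|\mathcal W|,B\}$.

**Aggregate.** Let $\mathbb E_{abc}$ denote expectation under $p_a(W)p_b(Z\mid W)p_c(Y\mid W,Z)$. The covariate and outcome terms are
$$\Lambda_{\mathtt Z}=\mathbb E_{110}\ell-\mathbb E_{100}\ell,\qquad \Lambda_{\mathtt Y}=\mathbb E_{111}\ell-\mathbb E_{110}\ell .$$

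**Detailed.** Let $S_t\subseteq[m]$ contain each index independently with probability $t$. The Shapley value of variable $j$ for a value function $u$ can be written (Owen, 1972) as
$$\theta_j=\int_0^1\mathbb E\,[u(S_t\cup j)-u(S_t\setminus j)]\,dt. \tag{1}$$

### 3.1 Values of partial shifts

For $s\subseteq[m]$, let $\eta_s=\mathbb E_1[Y\mid W,Q,Z_s]$ and $\mu_s=\mathbb E_0[\ell\mid W,Z_s]$. Define
$$u_{\mathtt Y}(s)=-\mathbb E_1(Y-\eta_s)^2,\qquad u_{\mathtt Z}(s)=\mathbb E_1\mu_s .$$
Our estimands are their Shapley values $\theta_{\mathtt Y,j}$ and $\theta_{\mathtt Z,j}$.

For the 0–1 loss, the binned outcome value of Feng et al. equals $1-\{u_{\mathtt Y}([m])-u_{\mathtt Y}(s)\}/\Omega$, where $\Omega=\mathbb E_1(\eta_{[m]}-q)^2$. Their attributions are thus $\theta_{\mathtt Y,j}/\Omega$, with the same ranking and ratios as ours.

The value $u_{\mathtt Z}(s)$ is the expected loss under the partial shift $p_1(w,z_s)p_0(z_{-s},y\mid w,z_s)$, as in Wu et al. (2021). Its attributions sum to $\Lambda_{\mathtt Z}$. We do not treat the $R^2$-type covariate value of Feng et al., whose definition contains the aggregate covariate effect in each stratum.

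**Condition 3.1 (overlap and observed bins).** For a known $\kappa\ge1$, we have $p_1(w,z)\le\kappa\,p_0(w,z)$. The value of $Q$ is recorded for each observation.

Both parts have counterparts in Feng et al., who assume bounded density ratios and a binning error of $o_p(n^{-1})$. If one uses an independently fitted $\hat Q$ instead, each $\theta_{\mathtt Y,j}$ moves by at most $2p_1(\hat Q\ne Q)$. Indeed, substituting one bin for the other changes the squared loss of any $[0,1]$-valued predictor by at most $\mathbf 1\{\hat Q\neq Q\}$.

### 3.2 Conditional correlation

For a law $\nu$ on $\mathcal A^m$, let $\lambda(\nu)$ be the smallest $\lambda\ge1$ such that
$$\operatorname{Var}\Big(\sum_{i\notin T}f_i(Z_i)\,\Big|\,Z_T=z_T\Big)\le\lambda\sum_{i\notin T}\operatorname{Var}\big(f_i(Z_i)\mid Z_T=z_T\big) \tag{2}$$
for all $T\subseteq[m]$, all $z_T$ of positive probability and all real functions $f_i$. For binary features, this bounds the top eigenvalue of every conditional correlation matrix. Taking marginals or conditioning cannot increase $\lambda$. For an independent product, $\lambda$ is the maximum over the factors.

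**Condition 3.2.** For every $w$ of positive probability, $\lambda\big(p_0(Z\mid W=w)\big)\le\lambda$.

The condition involves no graph, no sparsity and no lower bound on probabilities.

## 4 Estimation and Inference

All proofs are in the Appendix.

### 4.1 Aggregate decomposition

We first record what cannot be estimated. This explains why we omit the normalizer $\Omega$ and why $Q$ must be observed.

**Proposition 4.1.** *Let $m\ge16$ and $n\le2^{m/2-2}$. Let $W$ be constant, let the source features be independent fair signs, and let $\kappa=2$.*

*(a) Every estimator of $\Lambda_{\mathtt Z}$, of $\Lambda_{\mathtt Y}$ or of $\Omega$ has expected absolute error at least $1/200$ for some pair of domains satisfying Condition 3.1.*

*(b) If $Q$ is the rounded source risk and is not observed, the same lower bound holds for $\theta_{\mathtt Y,1}$.*

### 4.2 Detailed decomposition

A *polynomial of degree $d$* is a sum of functions that each depend on at most $d$ features. We treat $V=(D,Q,Y,\ell)$ as one label, with values in a set $\mathcal V$ of size at most $8B$. A single fit of its conditional law supplies all the nuisance functions for a subset.

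**Estimation.** If $n\le M^{100}$, report zero for every attribution. Otherwise form $K=\lceil8\log(2mn)\rceil$ disjoint batches. Each has a training part and an evaluation part of size $n'=\lfloor n/(2K)\rfloor$, with empirical averages $\mathbb P^{\mathtt{Tr}}$ and $\mathbb P^{\mathtt{Ev}}$. Set
$$d=\big\lfloor \log n'/(10\log M)\big\rfloor .$$
Within a batch, estimate the values of a subset $s$ as follows, writing $X=(W,Z_s)$.

1. Let $\mathcal U_s$ be the space of functions of $X$ that are polynomials of degree $2d$ in $Z_s$ for each value of $W$. Among vectors $(h_v)_{v\in\mathcal V}$ of functions in $\mathcal U_s$ that are nonnegative at the training points, minimize
$$\mathbb P^{\mathtt{Tr}}\Big[\sum_v h_v(X)-\log h_V(X)\Big] \tag{3}$$
to within $1/n'$. Clip the solution to $[0,1]$ and call it $\hat h$.

2. For $A'\subseteq A\subseteq\mathcal V$, estimate $P(V\in A'\mid V\in A,X)$ by $\sum_{A'}\hat h_v/\sum_A\hat h_v$, with $0/0=0$. This gives $\hat\eta_s$, $\hat\mu_s$ and an estimate $\hat e_s$ of $e_s=P(D=1\mid X)$. Put $\hat\pi_s=\min\{\kappa,\hat e_s/(1-\hat e_s)\}$.

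3. Compute
$$\hat u_{\mathtt Y}(s)=-\mathbb P^{\mathtt{Ev}}\,2D(Y-\hat\eta_s)^2,\qquad \hat u_{\mathtt Z}(s)=\mathbb P^{\mathtt{Ev}}\big[2D\hat\mu_s+2(1-D)\hat\pi_s(\ell-\hat\mu_s)\big].$$

For each $j$, draw $d^2$ independent pairs $(t,S_t)$ with $t$ uniform on $[0,1]$, and average $\hat u(S_t\cup j)-\hat u(S_t\setminus j)$. Report the median over batches, clipped to $[-1,1]$.

Problem (3) is a convex program of polynomial size. In terms of the fitted values at the training points, its minimizers are bounded by $n'$ and the constant $1$ is strictly feasible. The procedure therefore runs in time polynomial in $n$ and $M$. It does not use $\lambda$.

**Inference.**

**Theorem 4.2.** *Under Conditions 3.1 and 3.2, there is a constant $C=C(\lambda,\kappa)$ such that, for all $n\ge2$, with probability at least $1-1/n$,*
$$\max_{\mathtt N\in\{\mathtt Y,\mathtt Z\}}\ \max_{j\le m}\ |\hat\theta_{\mathtt N,j}-\theta_{\mathtt N,j}|\le C\log(2B)\Big(\frac{\log M}{\log n}\Big)^{1/\lambda}.$$

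When a bound on $\lambda$ is known, this gives simultaneous finite-sample confidence intervals for both detailed decompositions. It does not conflict with Proposition 4.1, because $m$ small errors can have a large sum.

**Theorem 4.3.** *Let $\lambda\ge1$ be an integer. There are $c>0$ and $m_0$, depending only on $\lambda$, such that the following holds for $m\ge m_0$, $m\le n\le\exp(m^{1/4})$ and $\mathtt N\in\{\mathtt Y,\mathtt Z\}$. For every estimator, some pair of domains with binary features, constant $W$ and $Q$, and $\kappa=2$ satisfies Conditions 3.1 and 3.2 and has*
$$\mathbb E|\hat\theta_{\mathtt N,1}-\theta_{\mathtt N,1}|\ge c\Big(\frac{\log m}{\log n}\Big)^{1/\lambda}.$$
*This remains true if the source feature law is known.*

### 4.3 A necessary and sufficient condition

Fix $\mathcal A\supseteq\{-1,1\}$, $\mathcal W$, $B$ and $\kappa\ge2$. Let $\mathcal F$ be a family of laws on the spaces $\mathcal A^m$, $m\ge1$. Call $\mathcal F$ *closed* if it contains:

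- the law of one fair sign;
- every independent product of its members;
- the law of the remaining features whenever a member is conditioned on the values of some features.

Let $\mathcal M_m(\mathcal F)$ consist of all classifiers and pairs of domains with $m$ features that satisfy Condition 3.1 and have $p_0(Z\mid W=w)\in\mathcal F$ for all $w$.

**Theorem 4.4.** *For a closed family $\mathcal F$, the following are equivalent.*

*(a) $\sup_{\nu\in\mathcal F}\lambda(\nu)<\infty$.*

*(b) For every $\varepsilon>0$ there is an integer $a\geq 1$ such that, for all $m\ge2$ and $n=m^a$, the estimator above satisfies $\mathbb E\max_{\mathtt N,j}|\hat\theta_{\mathtt N,j}-\theta_{\mathtt N,j}|\le\varepsilon$ throughout $\mathcal M_m(\mathcal F)$.*

*(c) For some $\mathtt N\in\{\mathtt Y,\mathtt Z\}$, some integer $a\ge1$ and all large $m$, some estimator with $n=m^a$ satisfies $\mathbb E|\hat\theta_{\mathtt N,1}-\theta_{\mathtt N,1}|\le10^{-3}$ throughout $\mathcal M_m(\mathcal F)$.*

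So if any method, however slow, estimates one attribution to accuracy $10^{-3}$ from polynomially many observations, then an efficient method estimates all of them to any fixed accuracy.

## 5 Examples

**Grouped codes.** Suppose that, within each baseline stratum, the source features form independent groups of size at most $L$. Neither the grouping nor the causal structure inside a group is known. The Cauchy–Schwarz inequality gives $\lambda\le L$. The laws used in Theorem 4.3 have this form, so the minimax exponent is exactly $1/L$.

**Co-occurring diagnoses.** Ising models give a sharp transition in the strength of association.

**Corollary 5.1.** *Let $\Delta\ge3$ and $\beta>0$. Let $\mathcal F$ consist of the laws $\nu(z)\propto\exp(\sum_{ij\in E}J_{ij}z_iz_j+\sum_ib_iz_i)$ on $\{-1,1\}^m$, where the graph $E$ has maximum degree at most $\Delta$, $0\le J_{ij}\le\beta$, and the $b_i$ are arbitrary. The statements of Theorem 4.4 hold if and only if $(\Delta-1)\tanh\beta<1$.*

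## 6 Discussion

A detailed decomposition can be estimated in settings where the risks and the aggregate decomposition cannot. Two facts are responsible. A regression on a random Shapley subset is, on average, insensitive to dropping a few more features. Bounded conditional correlation then forces such an insensitive function to be close to a low-degree polynomial.

The worst-case rate is slow, and by Theorem 4.3 uniformly faster rates require further assumptions. We have not optimized constants or evaluated the procedure empirically. For noninteger $\lambda$, our bounds place the minimax exponent between $1/\lambda$ and $1/\lfloor\lambda\rfloor$, and we have not determined it. Continuous features are also left open.

## A Contents of the Appendix

Section B.1 proves a polynomial approximation inequality, and Section B.2 applies it to Shapley subsets. Section B.3 proves Theorem 4.2. Section B.4 proves the lower bounds, and Section B.5 proves the characterization and its corollary.

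## B Proofs

**Notation.** Given a feature law $\nu$, norms and inner products are those of $L^2(\nu)$, and $\Pi_sh=\mathbb E_\nu[h\mid Z_s]$. We write $\mathcal P_d$ for the polynomials of degree $d$. The sensitivity of $h$ to erasure is
$$\mathrm{NS}_\epsilon(h)=\mathbb E\|h-\Pi_{S_{1-\epsilon}}h\|^2 .$$
The Euclidean norm is $|\cdot|$, and $\|\cdot\|_P$ is the $L^2$ norm under the pooled law.

### B.1 Polynomial approximation

**Lemma B.1.** *If $\lambda(\nu)\le\lambda$ and $\varphi\perp\mathcal P_d$, then for $0\le\epsilon\le1$,*
$$\mathbb E\|\Pi_{S_{1-\epsilon}}\varphi\|^2\le e^{-d\epsilon^\lambda/\lambda}\|\varphi\|^2 .$$

*Proof.* Assume $\varphi\ne0$. Write $\varphi_s=\Pi_s\varphi$, $a(s)=\|\varphi_s\|^2$ and $g(t)=\mathbb E\,a(S_t)$. The polynomial $g$ is positive on $(0,1]$. It vanishes to order greater than $d$ at zero, because $a(s)=0$ for $|s|\le d$.

Fix $t\in(0,1)$ and write $S=S_t$. Differentiating the product measure gives
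$$tg'=\mathbb E\sum_{i\in S}[a(S)-a(S\setminus i)],\qquad (1-t)g'=\mathbb E\sum_{i\notin S}[a(S\cup i)-a(S)],$$
$$t^2g''=\mathbb E\sum_{i\ne j\in S}[a(S)-a(S\setminus i)-a(S\setminus j)+a(S\setminus\{i,j\})],$$
where pairs are ordered.

For $i\in S$ put $\delta_i=\varphi_S-\varphi_{S\setminus i}$. For $i\notin T$ put $b_{T,i}=\varphi_{T\cup i}-\varphi_T$. The tower property gives
$$\|\delta_i\|^2=\langle\varphi_S,\delta_i\rangle=a(S)-a(S\setminus i).$$
For $i\ne j$ in $S$ and $T=S\setminus\{i,j\}$, it also gives
$$\langle\delta_i,\delta_j\rangle=a(S)-a(S\setminus i)-a(S\setminus j)+a(T)+\langle b_{T,i},b_{T,j}\rangle .$$
The probability that $S_t=T\cup\{i,j\}$ is $t^2/(1-t)^2$ times the probability that $S_t=T$. Therefore
$$\mathbb E\Big\|\sum_{i\in S}\delta_i\Big\|^2=tg'+t^2g''+\frac{t^2}{(1-t)^2}\,\mathbb E\sum_{i\ne j\notin S}\langle b_{S,i},b_{S,j}\rangle .$$

Given $Z_S$, each $b_{S,i}$ is a centered function of $Z_i$ alone. By (2), the last expectation is at most
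$$(\lambda-1)\,\mathbb E\sum_{i\notin S}\|b_{S,i}\|^2=(\lambda-1)(1-t)g'.$$
Since $tg'=\mathbb E\langle\varphi_S,\sum_{i\in S}\delta_i\rangle$, the Cauchy–Schwarz inequality yields
$$(tg')^2\le g\cdot\Big(tg'+t^2g''+(\lambda-1)\frac{t^2}{1-t}\,g'\Big).$$

For $\omega=tg'/g$, this says $\omega'\ge-(\lambda-1)\omega/(1-t)$. Hence $\omega(t)(1-t)^{1-\lambda}$ is nondecreasing. Its limit at zero is the order of vanishing of $g$, which exceeds $d$. Thus $(\log g)'\ge\omega\ge d(1-t)^{\lambda-1}$. Integrating over $[1-\epsilon,1]$ proves the claim for $\epsilon<1$, and $g(0)=0$ covers $\epsilon=1$. ∎

**Lemma B.2.** *Let $\lambda(\nu)\le\lambda$ and $d\ge1$. Put $\epsilon_l=\min\{1,l\,d^{-1/\lambda}\}$ and $c_l=e^{-(l-1)/(2\lambda)}$. Then every function $h$ satisfies*
$$\min_{g\in\mathcal P_d}\|h-g\|^2\le(1+2\lambda)\sum_{l\ge1}c_l\,\mathrm{NS}_{\epsilon_l}(h).$$

*Proof.* Let $\varphi$ be the residual of $h$ after projection onto $\mathcal P_d$, and let $L$ be the first index with $\epsilon_L=1$. Couple random sets $[m]=R_0\supseteq\dots\supseteq R_L=\emptyset$ so that $R_l$ has the law of $S_{1-\epsilon_l}$. Since $\Pi_\emptyset\varphi=0$, telescoping gives
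$$\|\varphi\|^2=\langle\varphi,h\rangle=\sum_{l=1}^L\big\langle\Pi_{R_{l-1}}\varphi,\;h-\Pi_{R_l}h\big\rangle .$$
For $l\le L$ we have $d\epsilon_{l-1}^\lambda=(l-1)^\lambda\ge l-1$. Take expectations and apply Cauchy–Schwarz and Lemma B.1. This gives $\|\varphi\|\le\sum_lc_l\,\mathrm{NS}_{\epsilon_l}(h)^{1/2}$. Apply Cauchy–Schwarz again, using $\sum_lc_l\le1+2\lambda$. ∎

### B.2 Regressions on Shapley subsets

In this section and the next, $C$ denotes constants that depend only on $\lambda$ and $\kappa$. Define
$$r_{s,v}=P(V=v\mid W,Z_s)^{1/2},\qquad \mathrm{App}(s)=\sum_v\min_g\|r_{s,v}-g\|_P^2 .$$
Each minimum is over functions that are polynomials of degree $d$ in $Z_s$ for each value of $W$. Working with square roots will let us condition on $Q$ without lower bounds on bin probabilities.

**Lemma B.3.** *Fix $j$, let $t$ be uniform on $[0,1]$, and let $s$ be either $S_t\setminus j$ or $S_t\cup j$. Then $\mathbb E\,\mathrm{App}(s)\le C\log(2B)\,d^{-1/\lambda}$.*

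*Proof.* Let $J(s)=I(V;Z_s\mid W)$ be the conditional mutual information under $P$. It lies in $[0,H]$, where $H=\log(8B)$. Squared Hellinger distance is at most Kullback–Leibler divergence, so for $s'\subseteq s$,
$$\sum_v\|r_{s,v}-r_{s',v}\|_P^2\le J(s)-J(s'). \tag{4}$$

Apply Lemma B.2 to $r_{s,v}(w,\cdot)$ under the marginal law $p_0(Z_s\mid W=w)$. In each sensitivity term, replace the conditional expectation given $Z_{s'}$ by $r_{s',v}(w,\cdot)$. This can only increase the term. Now sum over $v$ and integrate over $p_0(w)$. The pooled law of $(W,Z)$ lies between $p_0/2$ and $\kappa p_0$, so (4) gives
$$\mathrm{App}(s)\le2\kappa(1+2\lambda)\sum_lc_l\,\mathbb E\big[J(s)-J(s^{\epsilon_l})\mid s\big].$$
Here $s^\epsilon$ is obtained by deleting each element of $s$ independently with probability $\epsilon$.

Suppose $s=S_t\setminus j$, and put $\bar J(t)=\mathbb E J(S_t\setminus j)$. Given $t$, the set $s^\epsilon$ has the law of $S_{(1-\epsilon)t}\setminus j$. So for $\epsilon<1$,
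$$\mathbb E[J(s)-J(s^\epsilon)]=\int_0^1\bar J-\frac1{1-\epsilon}\int_0^{1-\epsilon}\bar J\le\epsilon H .$$
The bound is trivial for $\epsilon=1$.

If $s=S_t\cup j$, the same argument applies when $j$ is retained. Deleting $j$ has probability $\epsilon$ and so adds at most $\epsilon H$. Finally, $\sum_lc_l\epsilon_l\le Cd^{-1/\lambda}$. ∎

### B.3 Proof of Theorem 4.2

All attributions lie in $[-1,1]$, so the case $n\le M^{100}$ holds once $C$ is large. Otherwise $n'\ge\sqrt n$, $d\ge1$ and $d\ge\log n/(40\log M)$. Moreover,
$$\dim\mathcal U_s\le|\mathcal W|\,(m|\mathcal A|)^{2d}\le M^{5d}\le\sqrt{n'} .$$

The next lemma adapts the analysis of maximum likelihood over convex models (van de Geer, 2000; Baraud and Birgé, 2018).

**Lemma B.4.** *For fixed $s$, let $\mathcal H=\sum_v\|\hat h_v^{1/2}-r_{s,v}\|_P^2$. Then $\mathbb E\mathcal H\le42\,\mathrm{App}(s)+C/d$.*

*Proof.* Let $g_v$ attain the minima in $\mathrm{App}(s)$. Then $h_v^*=g_v^2$ is feasible in (3). Let $\tilde h$ be the solution before clipping. Define $\psi(x,y)=2(x-y)/(x+y)$ for $x,y\ge0$, with $\psi(0,0)=0$.

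*Empirical inequality.* Put $\rho=n'^{-1/2}\le1/4$. Comparing $\tilde h$ with the feasible point $(1-\rho)\tilde h+\rho h^*$ gives
$$\mathbb P^{\mathtt{Tr}}\Big[\rho^{-1}\log\big(1+\rho(h_V^*/\tilde h_V-1)\big)+\sum_v(\tilde h_v-h_v^*)\Big]\le\rho .$$
We have $x/y-1\ge\psi(x,y)$ and $|\psi|\le2$. Also $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Hence
$$\mathbb P^{\mathtt{Tr}}\Big[\psi(h_V^*,\tilde h_V)+\sum_v(\tilde h_v-h_v^*)\Big]\le5\rho . \tag{5}$$
For $y\ge1$, the derivative of $\psi(x,y)+y$ in $y$ is $1-4x/(x+y)^2\ge1-1/y\ge0$. So (5) also holds with $\hat h$ in place of $\tilde h$.

*Population inequality.* At each observation, the clipped value of $h_v$ and the corresponding term $\mathbf 1\{V=v\}\psi$ are bounded monotone transforms of $h_v(X)$. As $h_v$ ranges over $\mathcal U_s$, they form VC-subgraph classes of index $O(\dim\mathcal U_s)$.

A bounded VC-subgraph class of index $N$ has expected uniform deviation $O(\sqrt{N/n'})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). There are at most $8B\le8n'^{1/10}$ labels, so the deviations total at most $Cn'^{-3/20}\le C/d$. The fixed function $\sum_vh_v^*$ has an unbiased empirical mean. Since $P(V=v\mid X)=r_{s,v}^2$, we obtain
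$$\mathbb E\sum_v\int\big[r_{s,v}^2\,\psi(h_v^*,\hat h_v)+\hat h_v-h_v^*\big]\,dP\le C/d. \tag{6}$$

*Pointwise bound.* Write $r=r_{s,v}$, $a=|g_v|$, $b=\hat h_v^{1/2}$, $\chi=\psi(a^2,b^2)/2$ and $T=(a^2+b^2)\chi^2$. The integrand in (6) equals $I=T+2(r^2-a^2)\chi$. We have
$$|r^2-a^2|\le(r-a)^2+2a|r-a|,\qquad |\chi|\le 1,\qquad a|\chi|\le\sqrt T .$$
Therefore
$$I\ge T-2(r-a)^2-4|r-a|\sqrt T\ge T/2-10(r-a)^2 .$$
As $T\ge(a-b)^2$, it follows that $(r-b)^2\le4I+42(r-a)^2$. Now use $|r-a|\le|r-g_v|$ and (6). ∎

*Proof of Theorem 4.2.* For $x,y\in\mathbb R^A$ with $y\ne0$, and for $A'\subseteq A$,
$$\left|\frac{|x_{A'}|^2}{|x|^2}-\frac{|y_{A'}|^2}{|y|^2}\right|\le\frac{4|x-y|}{|y|}.$$
This follows from $\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$, and it is trivial if $x=0$. Take $x=(\hat h_v^{1/2})_{v\in A}$ and $y=(r_{s,v})_{v\in A}$, so that $|y|^2=P(V\in A\mid X)$.

We use this for the disjoint sets $A$ on which $D=1$ and $Q$ is fixed, for $A=\{D=0\}$, and for $A=\mathcal V$. The result is that each of
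$$\mathbb E_1(\hat\eta_s-\eta_s)^2,\qquad\mathbb E_0(\hat\mu_s-\mu_s)^2,\qquad\mathbb E_0(\hat e_s-e_s)^2$$
is at most $32\mathcal H$. The density ratio of $X$ is $\pi_s=e_s/(1-e_s)\le\kappa$, so $|\hat\pi_s-\pi_s|\le(1+\kappa)^2|\hat e_s-e_s|$.

Given the training data, the biases of $\hat u_{\mathtt Y}(s)$ and $\hat u_{\mathtt Z}(s)$ are, respectively,
$$-\mathbb E_1(\hat\eta_s-\eta_s)^2\qquad\text{and}\qquad\mathbb E_0(\hat\pi_s-\pi_s)(\mu_s-\hat\mu_s).$$
Both are at most $C\mathcal H$ in absolute value. Both standard deviations are at most $2\kappa/\sqrt{n'}$. By Lemma B.4,
$$\mathbb E|\hat u_{\mathtt N}(s)-u_{\mathtt N}(s)|\le C\{\mathrm{App}(s)+1/d\}.$$

Sampling $d^2$ terms of (1) adds expected error at most $1/d$. By Lemma B.3, each batch estimate therefore has expected error at most $C\log(2B)d^{-1/\lambda}$. It exceeds four times this bound with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le1/(2mn)$. A union bound over the $2m$ attributions completes the proof. ∎

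### B.4 Lower bounds

Take $W$ constant and $f\equiv0$, so that $\ell=Y$. Let the source feature law $\nu$ make $Z_1$ a fair sign independent of $Z_{-1}$. For a function $F(Z_{-1})\in\{-1,1\}$, put $\zeta=Z_1F$. We use two experiments.

**Experiment $\mathtt Y$.** The target feature law is $\nu$. In the source, $Y$ is an independent fair coin. In the target, $Y=(1+\zeta)/2$. Then $u_{\mathtt Y}(s)=(\|\Pi_s\zeta\|^2-1)/4$ and $\Omega=1/4$.

**Experiment $\mathtt Z$.** The target feature law is $(1+\zeta)\nu$. The risk is $1/2+\zeta/50$ in both domains. Then $u_{\mathtt Z}(s)=1/2+\|\Pi_s\zeta\|^2/50$, $\Lambda_{\mathtt Z}=1/50$ and $\Lambda_{\mathtt Y}=0$.

Both experiments satisfy overlap with $\kappa=2$. We take $Q$ constant, which agrees with rounding the source risk to a multiple of $1/20$. Since $\Pi_s\zeta=0$ unless $1\in s$, the respective experiments have
$$\theta_{\mathtt Y,1}=\frac{\Theta(F)}4,\qquad\theta_{\mathtt Z,1}=\frac{\Theta(F)}{50},\qquad\text{where }\ \Theta(F)=\int_0^1\mathbb E\|\Pi_{S_t}F\|^2\,dt. \tag{7}$$

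In both experiments, the law of $(D,Z_{-1})$ does not depend on $F$. The conditional law of $(Z_1,Y)$ depends only on $D$ and the sign $F(Z_{-1})$. The *null version* of an experiment replaces this sign by a fresh fair sign for each observation.

In a null version, both feature laws equal $\nu$ and both risks are constant, so all attributions vanish. The null version of $\mathtt Y$ has $\Omega=0$. That of $\mathtt Z$ has $\Lambda_{\mathtt Z}=0$ and $\Lambda_{\mathtt Y}=1/50$.

*Proof of Proposition 4.1.* (a) Draw $F$ uniformly at random. Unless two observations share the same $Z_{-1}$, the signs at the sample points are independent and fair. So the law of the sample is within total variation $n^2/2^m\le1/16$ of the null version. The estimand differs between the two by at least $1/50$. The worst-case error is therefore at least $\frac1{100}\cdot\frac{15}{16}$.

(b) Let the features be uniform in both domains. Put $Y=(1+F)/2$ in the source, so that $Q$ determines $F(Z_{-1})$. Put $Y=(1+Z_1F')/2$ in the target. If $F'=F$, then $\theta_{\mathtt Y,1}=1/4$.

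Now let $F'$ be an independent uniform function of $Z_{-1}$. For $1\notin s$, the pair $(Q,Z_s)$ takes at most $2^{|s|+1}$ values. The expected squared norm of $\mathbb E[F'\mid Q,Z_s]$ is thus at most $2^{|s|+1}/2^{m-1}$. In (1), the size of $S_t\setminus 1$ is uniform on $\{0,\dots,m-1\}$, so $\mathbb E\theta_{\mathtt Y,1}\le1/m$.

With $F$ uniform, both mixtures are within total variation $1/16$ of a sample with independent fair labels. After clipping the estimator to $[0,1/4]$, twice its worst-case error is at least $1/4-1/m-1/32$. ∎

The next lemma converts any function that survives erasure into a lower bound.

**Lemma B.5.** *Let $\xi$ have mean zero and variance one under a law $\nu_0$ on $\mathcal A^L$. Let $\nu$ be the product of one fair sign and $k$ copies of $\nu_0$. There is $k_0(\nu_0,\xi)$ such that the following holds for $k\ge k_0$ and $k\le n\le\exp(k^{1/3})$. Put $d=2\lceil4\log n/\log k\rceil$, and let $\sigma$ be the Lebesgue measure of*
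$$\{\epsilon\in[0,1]:\mathrm{NS}_\epsilon(\xi)\le1/(32d)\}.$$
*Over experiment $\mathtt N$ and its null version, every estimator of $\theta_{\mathtt N,1}$ has worst-case expected error at least $\sigma/(100\pi)-3/(2n)$.*

*Proof.* Constants $c,C$ in this proof may depend on $\nu_0$ and $\xi$. Let $x(z)\in\mathbb R^k$ list the values of $\xi$ on the $k$ blocks. Put $\bar x=x/|x|$, using a fixed unit vector when $x=0$. By Hoeffding's inequality, $\nu(|x|^2<k/2)\le e^{-ck}$. For large $k$ we also have $d\le k^{1/3}$.

Let $\Gamma$ be a tensor with independent standard normal entries. Define $G(z)=\langle\Gamma,\bar x(z)^{\otimes d}\rangle$ and $F=\operatorname{sign}G$. The covariance of $G$ is
$$R(z,z')=\langle\bar x(z),\bar x(z')\rangle^d .$$
It is nonnegative because $d$ is even.

*The sample is close to the null.* For independent $Z,Z'$, the inner product $\langle x,x'\rangle$ is a sum of $k$ independent bounded centered variables. Its $2d$-th moment is at most $(Ckd)^d$. So for large $k$,
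$$\mathbb E R(Z,Z')^2\le2e^{-ck}+(Cd/k)^d\le n^{-4}+k^{-d/2}\le2n^{-4}.$$

Let $\Sigma$ be the covariance matrix of $G$ at the $n$ sample points. Then $\mathbb E\|\Sigma-I\|_{\rm F}^2\le2n^{-2}$. The total variation distance between $N(0,\Sigma)$ and $N(0,I)$ is at most $2\|\Sigma-I\|_{\rm F}$. This is trivial if the norm exceeds $1/2$, and otherwise follows from Pinsker's inequality. The mixture over $F$ is therefore within total variation $3/n$ of the null version.

*The attribution is large.* Fix $\epsilon$ with $\mathrm{NS}_\epsilon(\xi)\le1/(32d)$. Draw $S=S_{1-\epsilon}$ and $Z\sim\nu$. Let $Z'$ be a conditionally independent copy of $Z$ given $(S,Z_S)$. Then $\mathbb E|x-x'|^2=2k\,\mathrm{NS}_\epsilon(\xi)$.

When $x\ne0$, we have $1-\langle\bar x,\bar x'\rangle\le2|x-x'|^2/|x|^2$. Also $y^d\ge1-d(1-y)$ by convexity. So for large $k$,
$$\mathbb E R(Z,Z')\ge1-d\,\{8\,\mathrm{NS}_\epsilon(\xi)+2e^{-ck}\}\ge1/2 .$$
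The arcsine formula for Gaussian signs gives
$$\mathbb E\|\Pi_SF\|^2=\mathbb E\,F(Z)F(Z')=\tfrac2\pi\,\mathbb E\arcsin R(Z,Z')\ge1/\pi .$$
By (7), the mean of $\theta_{\mathtt N,1}$ over $F$ is at least $\sigma/(50\pi)$.

*Conclusion.* Clip the estimator to $[0,1]$, and let $\mathcal R$ be its worst-case error. Its mean is at most $\mathcal R$ under the null, and at least $\sigma/(50\pi)-\mathcal R$ under the mixture. These two means differ by at most $3/n$. ∎

*Proof of Theorem 4.3.* Let $\nu_0$ consist of $\lambda$ identical copies of a fair sign $\xi$. Then $\lambda(\nu_0)=\lambda$ and $\mathrm{NS}_\epsilon(\xi)=\epsilon^\lambda$. Take $k=\lfloor(m-1)/\lambda\rfloor$. Fill the remaining coordinates with independent fair signs, which changes neither (7) nor the total variation bound.

For large $m$, Lemma B.5 applies with $d\le20\log n/\log m$ and $\sigma=(32d)^{-1/\lambda}$. The term $3/(2n)$ is negligible compared with $\sigma$. ∎

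### B.5 The characterization

*Proof of Theorem 4.4.* The ratio $\log M/\log m$ is bounded over $m\geq2$, so Theorem 4.2 shows that (a) implies (b). Clearly (b) implies (c).

Suppose (a) fails, and fix any integer $a\ge1$. By closure under conditioning, there are $\nu_0\in\mathcal F$ on some $\mathcal A^L$ and centered functions $f_i(Z_i)$ such that $\xi=\sum_if_i$ has variance one and $\sum_i\|f_i\|^2\le1/(384a)$.

This function can be predicted well from any sizeable random subset of the features. Indeed, for $\epsilon\le1/2$,
$$\mathrm{NS}_\epsilon(\xi)\le\mathbb E\Big\|\xi-\frac1{1-\epsilon}\sum_{i\in S_{1-\epsilon}}f_i\Big\|^2=\frac{\epsilon}{1-\epsilon}\sum_i\|f_i\|^2\le\frac1{384a}.$$
The cross terms vanish because the inclusion indicators are independent.

The law $\nu$ of Lemma B.5 belongs to $\mathcal F$ and has $m=Lk+1$ features. Take $n=m^a$ and let $k\to\infty$. The lemma eventually applies, with $d\le12a$ and hence $\sigma\ge1/2$. For either choice of $\mathtt N$, the worst-case error is then at least
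$$\frac1{200\pi}-\frac3{2n}>10^{-3}.$$
Since $a$ was arbitrary, (c) fails. ∎

*Proof of Corollary 5.1.* The family is closed, because conditioning only removes vertices and changes the fields $b_i$.

Suppose $(\Delta-1)\tanh\beta<1$. By Mossel and Sly (2013, Theorem 1), there is $\gamma=\gamma(\Delta,\beta)>0$ such that every law in the family satisfies
$$\gamma\operatorname{Var}h\le\sum_i\mathbb E\operatorname{Var}(h\mid Z_{-i})\quad\text{for all }h.$$
For $h=\sum_if_i(Z_i)$, the right side is at most $\sum_i\operatorname{Var}f_i$. So (2) holds with $\lambda=\max\{1,1/\gamma\}$.

Suppose $(\Delta-1)\tanh\beta\ge1$. For any integer $R$, take a $\Delta$-regular graph of girth greater than $2R$, with $L$ vertices, all $J_{ij}=\beta$ and all $b_i=0$. By Griffiths (1967), $\mathbb E Z_iZ_j$ is nonnegative and nondecreasing in each coupling. Deleting all edges outside a shortest path gives $\mathbb E Z_iZ_j\ge(\tanh\beta)^{\mathrm{dist}(i,j)}$. Therefore
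$$\lambda(\nu)\ge\frac1L\operatorname{Var}\sum_iZ_i\ge\sum_{l=1}^R\Delta(\Delta-1)^{l-1}(\tanh\beta)^l\ge R .$$
So $\lambda$ is unbounded on the family. ∎
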